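# A Short Proof of the Robustness of Stochastic Approximation under Violated Kushner-Clark Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Tadić states that a stochastic approximation algorithm which stays in a compact set approaches the zeros of its mean field, up to an error that vanishes with the violation of the Kushner-Clark condition. A short, self-contained proof is given under the original assumptions, which allow a discontinuous mean field. The Lyapunov function is modified near a given non-equilibrium point so that the level set through that point contains no equilibria. One application of the mean value theorem then shows that the iterates eventually stay away from this level set. No differential equations, differential inclusions, interpolated trajectories or chain recurrence are used. The version for non-additive noise is also derived.

## 1 Introduction

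The Kushner-Clark condition [10] requires the noise of a stochastic approximation algorithm to average out over windows of fixed length. When it fails by a small amount, the iterates should still end up near the equilibria. This was shown in [6] and [7] for a globally asymptotically stable equilibrium. The main result of Tadić [12, Theorem 1] allows a general set of equilibria, state-dependent noise and a mean field that is only measurable and locally bounded. Its proof is deferred in [12] to an unpublished manuscript, which was not available for comparison.

The closest available proofs pass through continuous time. For gradient algorithms, Tadić and Doucet [13] place the limit points in the chain-recurrent set of a perturbed differential inclusion, using the limit set theorem of [1]. They then use the upper semicontinuity of that set [2]. A further Lyapunov argument identifies the chain-recurrent points with equilibria. The same route is taken in [9] beyond the gradient case. Differential inclusions also underlie the results of [4] for semialgebraic objectives and of [11] for an input-to-state stable equilibrium. For unbiased noise, the self-contained proof in [8] extracts limit trajectories, proves convergence of the Lyapunov values by a crossing argument, and then locates the limit points by a second argument.

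The proof given here replaces these stages with one inequality for the iterates. Its ingredients have precedents. The mean value estimate over a short window is standard (see [5, Chapter 2]), and so is the use of a non-critical level as a barrier (see [4], [8]). Changing a Lyapunov function so that a prescribed point lies on a regular level is a device used by Bernard and Suhr [3, Lemma 3.5] in the Conley theory of cone fields. The contribution of this paper is to observe that, after such a change, the barrier estimate alone proves the theorem.

The main theorem is proved first, using only calculus and compactness (Section 2). Its counterpart for non-additive noise [12, Theorem 2] is then deduced (Section 3). The applications in [12] to mixing noise and to temporal-difference learning are not revisited.

## 2 Algorithms with Additive Noise

For each $\varepsilon\ge0$, consider the recursion

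$$\theta_{n+1}^\varepsilon=\theta_n^\varepsilon+\gamma_{n+1}h(\theta_n^\varepsilon)+\gamma_{n+1}\xi_{n+1}^\varepsilon,\qquad n\ge0. \tag{1}$$

Here $h:R^d\to R^d$ is Borel-measurable and locally bounded, and the step sizes $\gamma_n$ are positive. The initial point and the noise are random vectors, and the noise may depend on the past iterates.

Write $E_*=\{\theta:h(\theta)=0\}$, with closure $\bar E_*$, and let $\|\cdot\|$ and $d(\cdot,\cdot)$ be the Euclidean norm and distance. As is implicit in [12], $E_*$ is non-empty, so that $d(\cdot,E_*)$ is finite (see Remark 1 for the empty case). For a differentiable function $u$, put $\dot u(\theta)=\nabla^Tu(\theta)h(\theta)$. For $\tau>0$ and compact $Q$, put

$$\eta(n,\tau)=\sup\Big\{j\ge n:\sum_{i=n}^{j-1}\gamma_{i+1}\le\tau\Big\},\qquad \nu_Q^\varepsilon=\inf\{n\ge0:\theta_n^\varepsilon\notin Q\},$$

with $\inf\emptyset=\infty$. The assumptions are those of [12].

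**A1** *$\gamma_n\to0$ and $\sum_n\gamma_n=\infty$.*

**A2** *For each compact $Q$ there is a constant $C_Q>0$ such that, for all $\varepsilon\ge0$ and $\tau>0$,*

$$\limsup_{n\to\infty}\ \sup_{n\le j<\eta(n,\tau)}\Big\|\sum_{i=n}^{j}\gamma_{i+1}\xi_{i+1}^\varepsilon\Big\|I_{\{\nu_Q^\varepsilon>j\}}\le C_Q\varepsilon\tau\quad w.p.1.$$

**A3** *There is a function $v:R^d\to R$ with locally Lipschitz gradient such that:*

*(i) $\sup_K\dot v<0$ for every compact $K\subset\bar E_*^c$;*

*(ii) $v(\bar E_*)\cap v(\bar E_*^c)$ has Lebesgue measure zero.*

These assumptions do not force $v(\theta_n^\varepsilon)$ to converge, even for $\varepsilon=0$. For example, take $d=1$, $v(\theta)=\theta$, $h=0$ on $[0,1]$ and $h=-1$ elsewhere. Then A3 holds, and a noise tending to zero can sweep the iterates across $[0,1]$ forever. Arguments that begin with the convergence of the Lyapunov values therefore do not apply as they stand.

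**Theorem 1** *Under A1 – A3, for each compact $Q\subset R^d$ there is a non-decreasing function $\phi_Q:[0,\infty)\to[0,\infty)$ with $\lim_{s\to0+}\phi_Q(s)=\phi_Q(0)=0$ such that, for every $\varepsilon\ge0$,*

$$\limsup_{n\to\infty}d(\theta_n^\varepsilon,E_*)\le\phi_Q(\varepsilon)\quad w.p.1\text{ on }\bigcap_{n\ge0}\{\theta_n^\varepsilon\in Q\}.$$

The proof is deterministic. Fix $Q$ and let $M=\sup_Q\|h\|$. For any sequence $\{\theta_n\}$ in $Q$, define

$$\Delta_n(\tau)=\max_{n\le j\le\eta(n,\tau)}\Big\|\theta_j-\theta_n-\sum_{i=n}^{j-1}\gamma_{i+1}h(\theta_i)\Big\|,\qquad 
\beta=\liminf_{\tau\to0+}\ \frac1\tau\limsup_{n\to\infty}\Delta_n(\tau).$$

Call $\beta$ the *noise level* of the sequence.

**Lemma 1** *Under A3, for each $x\notin\bar E_*$ there is a $C^1$ function $w$ which satisfies A3(i), vanishes at $x$, and has no zero in $\bar E_*$.*

**Proof.** Take a $C^1$ function $\chi$ with compact support $S\subset\bar E_*^c$ and $\chi(x)=1$. For $s\in R$, let

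$$w=v+s\chi-(v(x)+s),$$

so that $w(x)=0$. Outside $S$ we have $\dot w=\dot v$. On $S$ we have $\dot w=\dot v+s\dot\chi$, where $\sup_S\dot v<0$ and $\dot\chi$ is bounded. Hence $w$ satisfies A3(i) whenever $|s|$ is small.

Since $\dot v(x)<0$, we have $\nabla v(x)\ne0$, so $v(\bar E_*^c)$ contains an open interval around $v(x)$. By A3(ii), there are arbitrarily small $s$ with $v(x)+s\notin v(\bar E_*)$. For such $s$, the function $w$, which equals $v-(v(x)+s)$ on $\bar E_*$, has no zero there. ∎

**Lemma 2** *Under A1 and A3, for each $x\notin\bar E_*$ there are an open set $U\ni x$ and a number $\delta>0$ such that every sequence in $Q$ with noise level $\beta<\delta$ visits $U$ only finitely often.*

**Proof.** Take $w$ from Lemma 1 and a closed ball $B\supset Q$. Rescale $w$ so that $\|\nabla w\|\le1$ on $B$. As $w$ has no zero on the compact set $Q\cap\bar E_*$, the compact set $K=\{y\in Q:|w(y)|\le r\}$ misses $\bar E_*$ for some $r>0$. Thus $\sup_K\dot w<0$. Since $h$ is bounded on $Q$ and $\nabla w$ is uniformly continuous on $B$, there is $\delta>0$ such that

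$$\nabla^Tw(z)h(y)\le-3\delta\quad\text{if } y\in Q,\ z\in B,\ |w(y)|\le4\delta,\ \|z-y\|\le2\delta. \tag{2}$$

Let $U=\{y:|w(y)|<\delta\}$.

Consider a sequence in $Q$ with $\beta<\delta$. Choose $\tau>0$ with $(M+\delta)\tau\le\delta$ and $\limsup_n\Delta_n(\tau)<\delta\tau$. Then choose $N$ such that $\Delta_n(\tau)\le\delta\tau$ and $\gamma_{n+1}\le\tau/3$ for all $n\ge N$. For $n\ge N$ and $m=\eta(n,\tau)$, the sum $\sum_{i=n}^{m-1}\gamma_{i+1}$ lies in $[2\tau/3,\tau]$. Hence $m>n$ and

$$|w(\theta_j)-w(\theta_n)|\le\|\theta_j-\theta_n\|\le M\tau+\delta\tau\le\delta,\qquad n\le j\le m. \tag{3}$$

Suppose that $|w(\theta_n)|\le3\delta$. By (3), inequality (2) applies to $y=\theta_i$, $n\le i<m$, and to any $z$ on the segment from $\theta_n$ to $\theta_m$. The mean value theorem gives such a $z$ with

$$w(\theta_m)-w(\theta_n)=\nabla^Tw(z)(\theta_m-\theta_n)\le\sum_{i=n}^{m-1}\gamma_{i+1}\nabla^Tw(z)h(\theta_i)+\Delta_n(\tau)\le-2\delta\tau+\delta\tau.$$

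If instead $w(\theta_n)<-3\delta$, then $w(\theta_m)\le-2\delta$ by (3). Therefore

$$w(\theta_n)\le3\delta\quad\Longrightarrow\quad w(\theta_m)\le\max\{w(\theta_n)-\delta\tau,\,-2\delta\}. \tag{4}$$

If no $\theta_n$ with $n\ge N$ lies in $U$, there is nothing more to prove. Otherwise take $n_0\ge N$ with $\theta_{n_0}\in U$, and set $n_{k+1}=\eta(n_k,\tau)$. By (4) and induction,

$$w(\theta_{n_k})\le\max\{\delta-k\delta\tau,\,-2\delta\},\qquad k\ge0.$$

So $w(\theta_{n_k})\le-2\delta$ for all large $k$. By (3), $w(\theta_j)\le-\delta$ for all large $j$, and these $\theta_j$ lie outside $U$. ∎

**Proof of Theorem 1.** For $b\ge0$, let $\Phi_Q(b)$ be the supremum of $\limsup_nd(\theta_n,E_*)$ over all sequences in $Q$ with noise level at most $b$, with $\sup\emptyset=0$. This function is deterministic, finite and non-decreasing.

Given $r>0$, cover the compact set $\{x\in Q:d(x,E_*)\ge r\}$ by finitely many of the sets $U$ from Lemma 2. If $b$ is smaller than each of the corresponding numbers $\delta$, then $\Phi_Q(b)\le r$. Hence $\lim_{b\to0+}\Phi_Q(b)=\Phi_Q(0)=0$.

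By (1) and A2, applied with $\tau=1,1/2,1/3,\dots$, the noise level of $\{\theta_n^\varepsilon\}$ is at most $C_Q\varepsilon$ w.p.1 on $\bigcap_n\{\theta_n^\varepsilon\in Q\}$. So $\phi_Q(\varepsilon)=\Phi_Q(C_Q\varepsilon)$ has the required properties. ∎

Taking $\varepsilon=0$ and letting $Q$ run through the closed balls of integer radius about the origin gives the following.

**Corollary 1** *Under A1 – A3, $d(\theta_n^0,E_*)\to0$ w.p.1 on $\{\sup_n\|\theta_n^0\|<\infty\}$.*

**Remark 1** If $E_*=\emptyset$, the sets $U$ cover all of $Q$. The same argument then shows that $\bigcap_n\{\theta_n^\varepsilon\in Q\}$ is a null event for all small $\varepsilon$. For large $\varepsilon$ it need not be null, as the example $d=1$, $h\equiv1$, $v(\theta)=-\theta$, $\xi_n^\varepsilon=-\min\{\varepsilon,1\}$ shows. This is why a finite bound for every $\varepsilon$ presupposes $E_*\ne\emptyset$.

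**Remark 2** The proof uses less than A3. It suffices that $v$ be $C^1$ and that the set in A3(ii) have empty interior.

## 3 Algorithms with Non-Additive Noise

Now consider

$$\theta_{n+1}^\varepsilon=\theta_n^\varepsilon+\gamma_{n+1}H_{n+1}(\theta_n^\varepsilon,\tilde X_{n+1}^\varepsilon)+\gamma_{n+1}\rho_{n+1}^\varepsilon,\qquad n\ge0. \tag{5}$$

Here $\tilde X_n^\varepsilon=(X_0^\varepsilon,\dots,X_n^\varepsilon)$ is the history of a random process, $H_n$ is Borel-measurable, and $\rho_{n+1}^\varepsilon$ is a Borel-measurable function of $\theta_0^\varepsilon,\dots,\theta_n^\varepsilon$ and $\tilde X_{n+1}^\varepsilon$. Following [12], A2 is replaced by three conditions, imposed for every compact $Q$.

**B1** *$h$ is locally Lipschitz, and there is $C_Q'>0$ such that, for all $\varepsilon\ge0$, $\tau>0$ and $\theta\in Q$,*

$$\limsup_{n\to\infty}\ \sup_{n\le j<\eta(n,\tau)}\Big\|\sum_{i=n}^{j}\gamma_{i+1}\big(H_{i+1}(\theta,\tilde X_{i+1}^\varepsilon)-h(\theta)\big)\Big\|\le C_Q'\varepsilon\tau\quad w.p.1.$$

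**B2** *There are Borel-measurable functions $\psi_n^Q\ge0$ such that $\psi_n^Q(x)$ is both a bound and a Lipschitz constant for $H_n(\cdot,x)$ on $Q$, and, for all $\varepsilon\ge0$,*

$$\lim_{\tau\to0+}\limsup_{n\to\infty}\sum_{i=n}^{\eta(n,\tau)-1}\gamma_{i+1}\psi_{i+1}^Q(\tilde X_{i+1}^\varepsilon)=0\quad w.p.1.$$

**B3** *There is $C_Q''>0$ such that, for all $\varepsilon\ge0$ and $\tau>0$,*

$$\limsup_{n\to\infty}\sum_{i=n}^{\eta(n,\tau)-1}\gamma_{i+1}\|\rho_{i+1}^\varepsilon\|I_{\{\nu_Q^\varepsilon>i\}}\le C_Q''\varepsilon\tau\quad w.p.1.$$

**Theorem 2** *Under A1, A3 and B1 – B3, the conclusion of Theorem 1 holds for the recursion (5).*

**Proof.** It suffices to show that the noise level is at most $(C_Q'+C_Q'')\varepsilon$ w.p.1 on $\bigcap_n\{\theta_n^\varepsilon\in Q\}$. One can then take $\phi_Q(\varepsilon)=\Phi_Q((C_Q'+C_Q'')\varepsilon)$.

Let $D$ be a countable dense subset of $Q$. Discard a null set so that the relations in B1 – B3 hold for all $\theta\in D$ and all rational $\tau$. Fix a remaining sample path that stays in $Q$, and drop the superscript $\varepsilon$.

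Let $L$ be a Lipschitz constant of $h$ on $Q$. The function $G_i=H_{i+1}(\cdot,\tilde X_{i+1})-h$ has Lipschitz constant $L_i=\psi_{i+1}^Q(\tilde X_{i+1})+L$ on $Q$. By B2,

$$\kappa(\tau):=\limsup_{n\to\infty}\sum_{i=n}^{\eta(n,\tau)-1}\gamma_{i+1}L_i\to0\qquad(\tau\to0+).$$

Take a rational $\tau$ with $\kappa(\tau)<1$ and a finite $\tau$-net $F\subset D$ of $Q$. Given $n$, put $m=\eta(n,\tau)$ and pick $y\in F$ within distance $\tau$ of $\theta_n$. Then $\|\theta_i-y\|\le(M+1)\tau+\Delta_n(\tau)$ for $n\le i\le m$. Comparing $G_i(\theta_i)$ with $G_i(y)$ in (5) gives

$$\Delta_n(\tau)\le\max_{y\in F,\ n\le j\le m}\Big\|\sum_{i=n}^{j-1}\gamma_{i+1}G_i(y)\Big\|+\sum_{i=n}^{m-1}\gamma_{i+1}\|\rho_{i+1}\|+\big((M+1)\tau+\Delta_n(\tau)\big)\sum_{i=n}^{m-1}\gamma_{i+1}L_i.$$

Since $\Delta_n(\tau)\le\operatorname{diam}Q+M\tau$, we may take upper limits and rearrange. By B1 and B3,

$$\frac{1-\kappa(\tau)}{\tau}\limsup_{n\to\infty}\Delta_n(\tau)\le(C_Q'+C_Q'')\varepsilon+(M+1)\kappa(\tau).$$

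Letting $\tau\to0+$ through the rationals completes the proof. ∎

As before, the case $\varepsilon=0$ gives convergence.

**Corollary 2** *Under A1, A3 and B1 – B3, the iterates (5) satisfy $d(\theta_n^0,E_*)\to0$ w.p.1 on $\{\sup_n\|\theta_n^0\|<\infty\}$.*

## 4 Conclusion

The main theorem of [12] has been proved under its original assumptions (Section 2), and its version for non-additive noise has been deduced (Section 3). Every point outside $\bar E_*$ lies on an equilibrium-free level of some Lyapunov function. If the noise level is small, the iterates eventually avoid a band around that level, and finitely many such bands cover the part of $Q$ at distance at least $r$ from $E_*$. The cases $\varepsilon=0$ and $\varepsilon>0$, and continuous and discontinuous mean fields, are all handled by the same inequality (4).
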